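# Marginal Pricing Equilibria in Nonconvex Economies with a Continuum of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the existence of marginal pricing equilibria in nonconvex economies whose commodities are indexed by an atomless probability space. The nonconvex technologies operate state by state. They are closed sets containing the origin, subject to boundedness and survival conditions, and their profits and losses are pooled. States are linked by a convex firm with a compact technology and by preferences described through strictly concave local utilities and a compact operator. After an arbitrarily small random perturbation of the endowment, almost surely every income distribution that keeps consumers solvent has an equilibrium whose price is a *Fréchet* normal to each nonconvex technology in almost every state. With expected utilities and no linking firm, this equilibrium is Pareto optimal. When the links are finite-dimensional, no perturbation is needed if limiting normals are used. Both existence theorems fail in the presence of an atom. The main tool is a Rademacher theorem that holds along one random path for all members of a compact family of Lipschitz integrands at once.

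**Key words:** Marginal pricing equilibrium, Pareto optimality, Nonconvex economies, Fréchet normal cone, Variational analysis

## 1. Introduction

This paper asks whether marginal prices can sustain an equilibrium, and an efficient one, in a nonconvex economy with infinitely many commodities and a prescribed distribution of income.

Guesnerie (1975) showed that Pareto optima of nonconvex economies admit prices satisfying first-order conditions. Much subsequent work has sought the sharpest form of these conditions. Khan (1999) replaced Clarke's normal cone by the smaller limiting cone of Mordukhovich. Malcolm and Mordukhovich (2001) treated Asplund commodity spaces and obtained two theorems. The first uses the still smaller Fréchet cone, but only up to an error $\varepsilon$ and at nearby allocations. The second is exact and uses the limiting cone. Both start from a given optimum. They leave open whether an optimum exists and whether consumers can afford it.

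Once incomes are prescribed, three obstacles appear.

The first is that small cones destroy existence. With finitely many goods, equilibria exist for Clarke's cone (Bonnisseau and Cornet, 1990) and for the tighter cone of Bonnisseau, Cornet and Czarnecki (2007), as proved by Bonnisseau and Cornet (2008). They may fail to exist for the limiting cone; see Khan (1999) and Example 4.5 below.

The second is inefficiency. All the equilibria may be Pareto dominated (Guesnerie, 1975), and all may violate aggregate production efficiency (Beato and Mas-Colell, 1985).

The third is topological. The infinite-dimensional theory of Bonnisseau and Meddeb (1999), Bonnisseau (2002), and Bonnisseau and Fuentes (2020) relies on closedness and compactness in a weak topology, and for this reason the last two papers replace Clarke's cone by cones with better continuity properties. Over an atomless space, however, Lyapunov's theorem shows that a production set defined state by state is weak-star closed only when it is convex.

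We show that the three obstacles can be overcome together for such production sets. We assume uniform boundedness and survival conditions, strictly concave and increasing local utilities, compact links between states, and pooling of the profits and losses of the nonconvex firms. Neither smoothness nor free disposal is required, and preferences may be interdependent and unordered.

The main result, Theorem 4.1, provides an arbitrarily small random perturbation that can be added to any admissible endowment. Almost surely, every viable distribution of the new endowment has an equilibrium with an exact Fréchet price. The nonconvex sector produces efficiently at this equilibrium. For a class of preferences that includes expected utility, the allocation is Pareto optimal given the plan of the convex firm, and so is Pareto optimal when that firm is absent. Theorem 4.3 covers every admissible endowment, with limiting normals, when the links are finite-dimensional. These results do not come from convexifying production: in Example 4.4 profit is unbounded at every nonzero price.

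The proof uses the welfare weights of Negishi (1960). We freeze the weights and the links, maximize welfare in each state, and take as price the gradient of the optimal value with respect to resources. This value is merely Lipschitz. Rademacher's theorem discards a null set for each value of the frozen parameters, whereas a fixed point argument needs all of these values, and they form an infinite-dimensional set. Theorem 3.3 gives differentiability for all of them simultaneously, together with weak-star continuity of the gradient.

Several earlier ideas are related. Yamazaki (1978) used endowments dispersed across a continuum of consumers to remove convexity assumptions, and Shell and Wright (1993) used extrinsic uncertainty to deal with indivisibilities. The smoothing effect of irregular paths is known in differential equations; see Davie (2007) and Galeati and Gubinelli (2022). Deducing differentiability by slicing a singular measure follows the spirit of Alberti and Marchese (2016). Testing a property on all translates of one random element comes from the theory of prevalence (Hunt, Sauer and Yorke, 1992).

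Section 2 describes the model and the assumptions. Section 3 develops the analytic tools. Section 4 contains the existence theorems and the examples that delimit them.

We write $a\cdot b$ and $|a|$ for the Euclidean product and norm, $a\gg0$ for a vector with positive coordinates, $Q:=[0,1]^\ell$, and $\Delta$ for the unit simplex of $\mathbb R^n$. The *Fréchet normal cone* to a set $Y\subset\mathbb R^\ell$ at $y\in Y$ is
$$\hat N(y;Y):=\{\pi \mid \pi\cdot(y'-y)\le o(|y'-y|)\ \text{ as } y'\to y,\ y'\in Y\}.$$
The *limiting normal cone* $N(y;Y)$ consists of all limits of vectors $\pi_k\in\hat N(y_k;Y)$ with $y_k\to y$.

## 2. The Economic Model and Basic Assumptions

Let $(T,\mathcal T,\mu)$ be a complete atomless probability space of states or dates, with $\ell$ goods at each $t\in T$. The commodity space is $E:=L^\infty(\mu;\mathbb R^\ell)$. A price $p\in E_+$ gives a bundle $x$ the value $\langle p,x\rangle:=\int p\cdot x\,d\mu$. "Almost everywhere" (a.e.) always refers to $\mu$, and "almost surely" refers to the random perturbation constructed in Section 3.

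There are $n$ consumers with consumption set $E_+$. At the plan $x=(x_1,\dots,x_n)$, consumer $i$ prefers the elements of a set $P_i(x)\subset E_+$ to $x_i$. There are $m\ge1$ possibly nonconvex firms with production sets
$$S_j:=\{y\in E\mid y(t)\in Y_j(t)\ \text{a.e.}\},\qquad j=1,\dots,m,$$
and a competitive firm with production set $S_0\subset E$, which can move resources between states. The choice $S_0=\{0\}$ is allowed.

**DEFINITION 2.1.** Let $\omega\in E$ be an aggregate endowment. An allocation $(x,y)\in E_+^n\times\prod_{j=0}^mS_j$ is *feasible* if $\sum_i x_i=\omega+\sum_{j=0}^m y_j$. It is *Pareto optimal given $y_0$* if no feasible $(x',y')$ with $y_0'=y_0$ has $x_i'\in\operatorname{cl}P_i(x)$ for all $i$ and $x_i'\in P_i(x)$ for some $i$.

A *distribution* of $\omega$ consists of bundles $\omega_i\in E$ with sum $\omega$ and of shares $\alpha,\beta\in\Delta$. It determines the incomes
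$$I_i(p,y):=\Big\langle p,\ \omega_i+\beta_iy_0+\alpha_i\sum_{j=1}^m y_j\Big\rangle. \tag{2.1}$$
Thus consumer $i$ bears the fraction $\alpha_i$ of the total profit or deficit of the nonconvex sector.

**DEFINITION 2.2.** A feasible allocation $(x,y)$ and a price $p\in E_+\setminus\{0\}$ form a *limiting equilibrium* if:

(i) $\langle p,x_i\rangle=I_i(p,y)<\langle p,x_i'\rangle$ for all $i$ and all $x_i'\in P_i(x)$;

(ii) $y_0$ maximizes $\langle p,\cdot\rangle$ over $S_0$;

(iii) $p(t)\in N(y_j(t);Y_j(t))$ a.e. for $j=1,\dots,m$.

They form a *Fréchet equilibrium* if (iii) holds with $\hat N$ in place of $N$.

We use three assumptions.

**(H1)** *Technologies.* Each $Y_j:T\rightrightarrows\mathbb R^\ell$ is measurable and closed-valued, with $0\in Y_j(t)$. The set $S_0$ is nonempty, convex, and compact in the $L^1$ norm.

**(H2)** *Boundedness and survival.* There are constants $M,c,\delta>0$ and open convex sets $\Omega(t)\subset(0,M)^\ell$ with the following property. If $w\in\Omega(t)$, $b_j\in Y_j(t)$ for $j=1,\dots,m$, and $w+\sum_jb_j\ge0$, then $|b_j|\le c$ for all $j$ and
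$$\pi\cdot\Big(w+\sum_j b_j\Big)\ge\delta|\pi|\quad\text{for all }\pi\in\mathbb R^\ell_+\cap\bigcap_{j=1}^mN(b_j;Y_j(t)). \tag{2.2}$$

Put $C:=M+mc$. Let $X$ be the set of plans $x\in E_+^n$ with all coordinates at most $C$, equipped with the $L^1$ metric.

**(H3)** *Local utilities.* There are a compact convex subset $Z$ of a Banach space, a continuous map $\kappa:X\to L^1(\mu;Z)$ with relatively compact range, and functions $v_i:T\times\mathbb R_+^\ell\times Z\to\mathbb R$ as follows. Each $v_i(t,a,\zeta)$ is measurable in $t$, continuous in $(a,\zeta)$, bounded when $a$ stays bounded, and strictly concave and strictly increasing in $a$. Put
$$U_i(x_i,z):=\int v_i(t,x_i(t),z(t))\,d\mu .$$
For every $x\in X$ and $x_i'\in P_i(x)$ there is $s\in(0,1]$ such that
$$U_i\big(x_i+s(x_i'-x_i),\kappa(x)\big)>U_i\big(x_i,\kappa(x)\big). \tag{2.3}$$
We say that (H3) holds in the *strong form* if one can always take $s=1$.

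Local utilities are modelled on those of Machina (1982). Condition (2.3) says that, to first order, preferences are separable across states once the statistic $\kappa(x)$ is known.

**DEFINITION 2.3.** An endowment $\omega$ is *$\varepsilon$-admissible* if, for each $y_0\in S_0$,
$$\omega(t)+y_0(t)+\varepsilon Q\subset\Omega(t)\quad\text{a.e.}$$
It is *admissible* if this holds for some $\varepsilon>0$. A distribution of $\omega$ is *viable* if all the incomes (2.1) are positive whenever $(x,y)$ is feasible and $p\in E_+\setminus\{0\}$ satisfies (ii) and (iii) of Definition 2.2.

Viability and (2.2) are versions of the survival assumptions customary in marginal pricing theory. The next proposition gives sufficient conditions. Its integrands, and those of their derivatives that occur, are understood to be measurable in $t$, continuous in the other variables, and bounded when those variables stay bounded.

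**PROPOSITION 2.4.**

(i) *Suppose that losses are bounded, i.e., for some $\gamma\ge0$ one has $\pi\cdot b\ge-\gamma|\pi|$ whenever $0\le\pi\in N(b;Y_j(t))$. Then (2.2) holds with $\Omega(t)=(m\gamma+\delta,M)^\ell$.*

(ii) *Under (H2), every distribution of an admissible $\omega$ with $\omega_i=\alpha_i\omega$ and $\beta_i=\alpha_i>0$ is viable.*

(iii) *(H3) holds in the strong form for the utilities*
$$u_i(x_i)=G_i\Big(\int\phi_i(t,x_i(t))\,d\mu\Big),$$
*where $\phi_i$ has finitely many strictly concave and strictly increasing components, and $G_i$ is concave and $C^1$ with positive partial derivatives. Expected utility is a special case.*

(iv) *Let $u_i(x_i)=\int f_i(t,x_i(t),(K_ix_i)(t))\,d\mu$, where $K_i$ is a linear integral operator with bounded matrix kernel. Let $f_i(t,a,h)$ be concave and $C^1$ in $(a,h)$ and strictly concave in $a$. Put*
$$\kappa_i(x):=\big(K_ix_i,\ K_i^*\nabla_hf_i(\cdot,x_i,K_ix_i)\big),\qquad v_i(t,a,(h,g)):=f_i(t,a,h)+g\cdot a .$$
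*Then (H3) holds, provided that $v_i$ is strictly increasing in $a$ for all $(h,g)$ in a compact box containing the values of $\kappa_i(x)$, $x\in X$.*

*Proof.* Assertion (i) follows from $\pi\cdot w\ge(m\gamma+\delta)|\pi|$. In (ii), inequality (2.2) gives $I_i\ge\alpha_i\delta\|p\|_1$.

For (iii), let $\kappa(x)$ be the constant function with value $(\int\phi_i(t,x_i(t))d\mu)_i$, let $Z$ be a large box, and put $v_i(t,a,\zeta):=\nabla G_i(\zeta_i)\cdot\phi_i(t,a)$. The gradient inequality for $G_i$ gives (2.3) with $s=1$.

In (iv), the operators $K_i$ and $K_i^*$ are compact on $L^2$, so the continuous map $\kappa:=(\kappa_i)$ has relatively compact range. The functions $u_i$ and $U_i(\cdot,\kappa(x))$ have the same directional derivatives at $x_i$. If $u_i(x_i')>u_i(x_i)$, concavity makes the derivative in the direction $x_i'-x_i$ positive, and (2.3) holds for small $s$. □

Case (iv) accommodates durable goods and habits. On $T=[0,1]$, an example for $S_0$ is the set of plans $Ka-a$, where $K$ has a bounded kernel and the investment path $a$ ranges over a closed convex set of uniformly bounded, uniformly Lipschitz functions.

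## 3. Welfare Functions and Differentiability Along a Random Path

Assume (H1)–(H3). For $t\in T$, $\zeta\in Z$, $\lambda\in\Delta$, and $w\in\Omega(t)$, consider the finite-dimensional problem
$$\Phi(t,\zeta,\lambda,w):=\max\Big\{\sum_{i=1}^n\lambda_iv_i(t,a_i,\zeta)\ \Big|\ a_i\ge0,\ b_j\in Y_j(t),\ \sum_{i=1}^n a_i=w+\sum_{j=1}^m b_j\Big\}. \tag{3.1}$$
Its feasible set is nonempty and compact, and it forces $a_i\in[0,C]^\ell$. Let $V$ bound all the $|v_i|$ on $T\times[0,C]^\ell\times Z$, and put $L:=2V/\delta$.

**PROPOSITION 3.1.** *Fix $t\in T$.*

(i) *The function $\Phi$ is $L$-Lipschitz in $w$ and continuous in $(\zeta,\lambda,w)$. The solution map of (3.1) has closed graph over $Z\times\Delta\times\Omega(t)$.*

(ii) *Suppose that $\Phi(t,\zeta,\lambda,\cdot)$ is differentiable at $w$ with gradient $\pi$. Then $\pi\gg0$, all solutions $(a,b)$ of (3.1) have the same component $a$, and each of them satisfies*
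$$\lambda_i\big[v_i(t,a',\zeta)-v_i(t,a_i,\zeta)\big]\le\pi\cdot(a'-a_i)\quad\text{for all }a'\ge0,\ i=1,\dots,n, \tag{3.2}$$
$$\pi\in\hat N(b_j;Y_j(t)),\qquad j=1,\dots,m. \tag{3.3}$$

*Proof.* We suppress $t,\zeta,\lambda$. The bounds in (H2) and the closedness of the $Y_j$ make $\Phi$ upper semicontinuous. Let $\pi$ be any Fréchet supergradient of $\Phi$ at $w$, so that $\Phi(w+h)\le\Phi(w)+\pi\cdot h+o(|h|)$, and let $(a,b)$ be a solution.

Give the additional resources $s(a'-a_i)$ to consumer $i$. For small $s>0$, concavity yields
$$\Phi\big(w+s(a'-a_i)\big)\ge\Phi(w)+s\lambda_i[v_i(a')-v_i(a_i)],$$
and (3.2) follows as $s\downarrow0$. If $b'\in Y_j$ is near $b_j$, then $a$ remains attainable with resources $w-(b'-b_j)$. Hence $\Phi(w-(b'-b_j))\ge\Phi(w)$, which gives (3.3).

Some $\lambda_i$ is positive, so (3.2) and strict monotonicity imply $\pi\gg0$. Taking $a'=0$ in (3.2), summing over $i$, and using (2.2), we get
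$$\delta|\pi|\le\pi\cdot\sum_ia_i\le\sum_i\lambda_i[v_i(a_i)-v_i(0)]\le2V. \tag{3.4}$$
A finite upper semicontinuous function on an open convex set whose Fréchet supergradients are bounded by $L$ is $L$-Lipschitz (Clarke et al., 1998, Chapter 1, Theorem 7.3). The objective in (3.1) is continuous in $(\zeta,\lambda)$ uniformly over $a\in[0,C]^{\ell n}$. Thus $\Phi$ is jointly continuous, and limits of solutions are solutions.

Finally, (3.2) determines $a_i$ from $\pi$. When $\lambda_i>0$ this follows from strict concavity. When $\lambda_i=0$ it forces $a_i=0$, because $\pi\gg0$. □

We now turn to the main analytic result. For $\Lambda>0$, let $\mathcal L$ be the set of $\Lambda$-Lipschitz functions $f:Q\to[-\Lambda,\Lambda]$. It is compact in the supremum norm $\|\cdot\|_Q$. For measurable maps $F,G:T\to\mathcal L$ put $\|F-G\|_1:=\int\|F(t)-G(t)\|_Q\,d\mu$.

**DEFINITION 3.2.** A family $\mathcal F$ of measurable maps $T\to\mathcal L$ has *type* $(N_k)$ if, for each $k\ge1$, there are at most $N_k$ measurable maps $T\to\mathcal L$ such that every $F\in\mathcal F$ lies within $\|\cdot\|_1$-distance $16^{-k}$ of one of them.

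Every compact family has some type. No restriction is placed on the growth of $N_k$.

**THEOREM 3.3.** *Given $\Lambda$ and $(N_k)$, there is a random element $r$ of $E$, with $r(t)\in Q$ for all $t$, such that for each family $\mathcal F$ of type $(N_k)$ the following hold almost surely.*

(i) *For every $F\in\mathcal F$ and a.e. $t$, the point $r(t)$ is interior to $Q$ and the function $F(t)$ is differentiable at $r(t)$.*

(ii) *The map sending $F$ to the function $t\mapsto\nabla F(t)(r(t))$ is continuous from $(\mathcal F,\|\cdot\|_1)$ into $E$ with its weak-star topology.*

*Proof.* Choose a finite $16^{-k}$-net $\mathcal L_k$ of $\mathcal L$. Put
$$n_0:=1,\qquad n_k:=2^\ell|\mathcal L_k|^{N_k}n_{k-1},\qquad \eta_k:=\big(2^{k+\ell}n_{k-1}\big)^{-2}.$$
Let $\mathcal P_k$ be a finite measurable partition of $T$ into cells of measure at most $\eta_k$. Let $\xi_k:T\to\{0,1\}^\ell$ be constant on these cells, the values for all cells and all $k$ being independent and uniformly distributed. Define
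$$r:=\sum_{k\ge1}2^{-k}\xi_k .$$

Now fix $\mathcal F$. Round the maps of Definition 3.2 so that they take values in $\mathcal L_k$, and call the results the *centers of level $k$*. Each $F\in\mathcal F$ has centers $F_k$ of level $k$ with
$$\|F-F_k\|_1\le2\cdot16^{-k}. \tag{3.5}$$

*Step 1: correcting the digits.* We construct increasing finite algebras $\mathcal A_k\subset\mathcal T$ and maps $\xi_k':T\to\{0,1\}^\ell$. Both depend only on the outcome of $(\xi_1,\dots,\xi_k)$, which has finitely many possible values. Let $\mathcal A_0$ be trivial. Given $\mathcal A_{k-1}$, put
$$D_k:=\sum_{A}\sum_{e\in\{0,1\}^\ell}\big|\mu(A\cap\{\xi_k=e\})-2^{-\ell}\mu(A)\big|,$$
where $A$ runs over the atoms of $\mathcal A_{k-1}$. Since $\mu$ is atomless, we can change $\xi_k$ on a set of measure at most $D_k$ to obtain a map $\xi_k'$ with
$$\mu(A\cap\{\xi_k'=e\})=2^{-\ell}\mu(A)\quad\text{for all }A\in\mathcal A_{k-1},\ e\in\{0,1\}^\ell. \tag{3.6}$$
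Let $\mathcal A_k$ be generated by $\mathcal A_{k-1}$, by $\xi_k'$, and by all the centers of level $k$. It has at most $n_k$ atoms.

Conditionally on $\xi_1,\dots,\xi_{k-1}$, the random number $\mu(A\cap\{\xi_k=e\})$ has mean $2^{-\ell}\mu(A)$. Its variance is at most $\sum_{P\in\mathcal P_k}\mu(A\cap P)^2\le\eta_k$. So the expectation of $D_k$ is at most $2^\ell n_{k-1}\sqrt{\eta_k}=2^{-k}$, and $\sum_kD_k<\infty$ almost surely. Fix an outcome with this property. The remainder of the proof is deterministic.

By the Borel–Cantelli lemma, for a.e. $t$ we have $\xi_k(t)=\xi_k'(t)$ for all large $k$. Hence, up to a null set, $T$ splits into countably many measurable sets, on each of which $r$ agrees with a map
$$r'=\sum_{k\le K}2^{-k}e_k+\sum_{k>K}2^{-k}\xi_k'$$
with constant digits $e_1,\dots,e_K$. This splitting does not depend on $F$, and all gradients are bounded by $\Lambda$. It therefore suffices to prove (i) and (ii) for one such $r'$. By (3.6), $r'$ is uniformly distributed under $\mu$ on a dyadic cube $Q'$ of side $2^{-K}$. In particular, $r'(t)$ is interior to $Q$ a.e.

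*Step 2: differentiability.* Fix $F\in\mathcal F$. The pairs $(f,u)\in\mathcal L\times\operatorname{int}Q$ with $f$ differentiable at $u$ form a Borel set. So (i) depends only on the joint law of $(F,r')$ under $\mu$. By (3.5), $F_k\to F$ a.e. Thus $(F,r')$ is a.e. a measurable function of the sequence $(A_k(t))_{k\ge K}$, where $A_k(t)$ is the atom of $\mathcal A_k$ containing $t$.

We generate this sequence in another way. Take $u$ uniform on $Q'$ and, independently, a sequence $\sigma=(\sigma_k)$ of independent uniform variables on $[0,1]$. Use $\sigma_K$ to draw $A_K$ according to $\mu$. For $k>K$, use $\sigma_k$ to draw $A_k$ from its conditional law given $A_{k-1}$ and given that $\xi_k'$ equals the $k$th vector of binary digits of $u$. By (3.6), the resulting sequence has the correct law. We may consequently assume that $t=(\sigma,u)$, that $r'(\sigma,u)=u$, and that for $k\ge K$ the map $F_k(\sigma,\cdot)$ is constant on each open dyadic cube of side $2^{-k}$.

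Consider the following two conditions:

(a) $\|F(\sigma,u)-F_k(\sigma,u)\|_Q\le8^{-k}$;

(b) the distance from $u$ to the boundary of its dyadic cube of side $2^{-k}$ exceeds $4^{-k}$.

They fail on sets of measure at most $2\cdot2^{-k}$ and $2\ell\,2^{-k}$ respectively. Hence for a.e. $(\sigma,u)$ both hold for all large $k$. Fix $\sigma$ and $k_0\ge K$, and let $H$ be the set of $u\in Q'$ for which they hold for all $k\ge k_0$. By Fubini's theorem, it is enough to show that $F(\sigma,u)$ is differentiable at $u$ for Lebesgue almost every $u\in H$.

Let $u,u'\in H$ satisfy $4^{-k-1}<|u-u'|\le4^{-k}$ with $k\ge k_0$. By (b), $F_k(\sigma,u)=F_k(\sigma,u')$. Then (a) gives
$$\|F(\sigma,u)-F(\sigma,u')\|_Q\le2\cdot8^{-k}\le16\,|u-u'|^{3/2}. \tag{3.7}$$
It follows that the bounded diagonal function $g(u):=F(\sigma,u)(u)$ is Lipschitz on $H$. Extend it to a Lipschitz function on $\mathbb R^\ell$. By the theorems of Rademacher and Lebesgue, almost every $u\in H$ is both a point of differentiability of $g$ and a density point of $H$.

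Fix such a $u$. By (3.7), the Lipschitz function $\psi:=F(\sigma,u)-g$ satisfies $\psi(u')=O(|u'-u|^{3/2})$ for $u'\in H$. Density gives $\operatorname{dist}(u',H)=o(|u'-u|)$ for arbitrary $u'\to u$. Therefore $\psi(u')=o(|u'-u|)$, and $F(\sigma,u)$ is differentiable at $u$. This proves (i).

*Step 3: continuity.* We return to the original space $T$. For a Lipschitz function $f$ and a dyadic cube $R$ of side $2^{-k}$, let $m_R(f)$ be the average of $\nabla f$ over $R$. Integration along coordinate lines gives
$$|m_R(f)|\le2^{k+1}\sqrt\ell\,\sup_R|f|. \tag{3.8}$$
Let $R_k(t)$ be the cube determined by the first $k$ digits of $r'(t)$, and put $M_kF(t):=m_{R_k(t)}(F(t))$. By (3.8), each $M_k$ is continuous from $\mathcal F$ to $L^1$. Applying (3.8) to $F(t)$ minus its first-order Taylor polynomial at $r'(t)$, we see that
$$M_kF(t)\to\nabla F(t)(r'(t))\quad\text{a.e.},\qquad |M_kF(t)|\le\Lambda. \tag{3.9}$$

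Let $\varphi\in E$ be $\mathcal A_{k_0}$-measurable, and let $k\ge\max\{k_0,K\}$. On each atom of $\mathcal A_k$, the objects $\varphi$, $F_k$, and $R_k$ are constant. By (3.6), $R_{k+1}$ is uniformly distributed on that atom among the $2^\ell$ children of $R_k$. Hence $\langle M_{k+1}F_k-M_kF_k,\varphi\rangle=0$. Combining this with (3.5) and (3.8), we obtain
$$|\langle M_{k+1}F-M_kF,\varphi\rangle|\le12\sqrt\ell\,8^{-k}\|\varphi\|_\infty\quad\text{for all }F\in\mathcal F .$$
Together with (3.9), this shows that $F\mapsto\int\varphi(t)\cdot\nabla F(t)(r'(t))\,d\mu$ is a uniform limit of continuous functions. So it is continuous.

The gradients in (3.9) are bounded by $\Lambda$ and, up to null sets, measurable for the $\sigma$-algebra generated by $\bigcup_k\mathcal A_k$. A general $\varphi\in L^1$ can therefore be replaced by its conditional expectation on that $\sigma$-algebra, which is an $L^1$ limit of functions of the kind just treated. This proves (ii). □

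To apply the theorem, let $\mathcal Z$ be the closed convex hull of $\kappa(X)$ in $L^1(\mu;Z)$. It is compact by Mazur's theorem. The parameter set
$$\Theta:=\mathcal Z\times\Delta\times S_0,$$
with the $L^1$ metric on $S_0$, is compact and convex. Since $\mu$ is complete, the measurable projection and selection theorems (Castaing and Valadier, 1977, Chapter III) show that, along measurable data, the value of (3.1) is measurable in $t$ and a measurable solution exists.

Call an admissible endowment $\omega$ *regular* if, for every $\theta=(z,\lambda,y_0)\in\Theta$, the function $\Phi(t,z(t),\lambda,\cdot)$ is differentiable at $\omega(t)+y_0(t)$ for a.e. $t$, and the resulting gradient $p^\theta\in E$ is weak-star continuous in $\theta$.

**COROLLARY 3.4.** *For every $\varepsilon>0$ there is a random element $r$ of $E$, with values $r(t)\in Q$, such that $\omega^0+\varepsilon r$ is almost surely regular for each $2\varepsilon$-admissible $\omega^0$. In particular, regular endowments are norm dense among admissible ones.*

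*Proof.* Define
$$F^\theta(t)(u):=\Phi\big(t,z(t),\lambda,\omega^0(t)+y_0(t)+\varepsilon u\big),\qquad u\in Q .$$
These maps take values in $\mathcal L$ with $\Lambda:=\max\{V,\varepsilon L\}$. By Proposition 3.1(i), $\|F^\theta-F^{\theta'}\|_1$ is at most
$$\rho(\theta,\theta'):=\int\max_{a\in[0,C]^{\ell n}}\Big|\sum_i\big[\lambda_iv_i(t,a_i,z(t))-\lambda_i'v_i(t,a_i,z'(t))\big]\Big|\,d\mu+L\|y_0-y_0'\|_1 .$$
If $\theta_k\to\theta$, then $\rho(\theta_k,\theta)\to0$, by dominated convergence along a.e. convergent subsequences. Thus $\Theta$ is totally bounded for the pseudometric $\rho$. Since $\rho$ does not involve $\omega^0$, the family $\{F^\theta\}$ has a type independent of $\omega^0$. Theorem 3.3 applies and gives the result, with $p^\theta(t)=\varepsilon^{-1}\nabla F^\theta(t)(r(t))$. □

## 4. Existence and Optimality of Marginal Pricing Equilibria

We first establish existence with Fréchet normals and then pass to the limit.

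**THEOREM 4.1.** *Assume (H1)–(H3), and let $\varepsilon>0$. There is a random element $r$ of $E$, with values $r(t)\in Q$, such that the following holds almost surely for each $2\varepsilon$-admissible $\omega^0$. Every viable distribution of $\omega:=\omega^0+\varepsilon r$ has a Fréchet equilibrium $(x,y,p)$, with $p(t)\gg0$ a.e., such that:*

(i) *the nonconvex sector is efficient, i.e., if $y_j'\in S_j$ and $\sum_{j=1}^m y_j'\ge\sum_{j=1}^m y_j$, then equality holds;*

(ii) *if (H3) holds in the strong form, then $(x,y)$ is Pareto optimal given $y_0$, and hence Pareto optimal when $S_0=\{0\}$.*

*The same conclusions hold for every regular endowment $\omega$.*

*Proof.* By Corollary 3.4, it suffices to treat a regular $\omega$.

*Step 1: a fixed point.* Fix any distribution of $\omega$; viability is not used in this step. For $\theta=(z,\lambda,y_0)\in\Theta$, choose a measurable solution $(x^\theta(t),y_1^\theta(t),\dots,y_m^\theta(t))$ of (3.1) with data $(t,z(t),\lambda,\omega(t)+y_0(t))$. Together with $y_0^\theta:=y_0$, it forms a feasible allocation, and $x^\theta\in X$. By regularity and Proposition 3.1(ii), $x^\theta$ is uniquely determined a.e., and (3.2) and (3.3) hold a.e. with $\pi=p^\theta(t)$.

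The map $\theta\mapsto x^\theta$ is continuous into $L^1$. Indeed, let $\theta_k\to\theta$. Every subsequence has a further subsequence along which the data of (3.1) converge a.e. Along it, Proposition 3.1(i) and uniqueness give $x^{\theta_k}\to x^\theta$ a.e., and dominated convergence applies.

By feasibility, the unspent income of consumer $i$ is
$$d_i(\theta):=I_i(p^\theta,y^\theta)-\langle p^\theta,x_i^\theta\rangle=\Big\langle p^\theta,\ \omega_i+\beta_iy_0+\alpha_i\Big(\sum_kx_k^\theta-\omega-y_0\Big)-x_i^\theta\Big\rangle .$$
The first factor is bounded by $L$ and weak-star continuous in $\theta$, and the second is $L^1$-continuous. So $d=(d_i)$ is continuous. For the same reason, $(\theta,y_0')\mapsto\langle p^\theta,y_0'\rangle$ is continuous on $\Theta\times S_0$. Therefore the mapping
$$\theta\ \mapsto\ \{\kappa(x^\theta)\}\times\operatorname*{arg\,max}_{\lambda'\in\Delta}\lambda'\cdot d(\theta)\times\operatorname*{arg\,max}_{y_0'\in S_0}\langle p^\theta,y_0'\rangle$$
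from $\Theta$ to its subsets has closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point.

We have obtained a feasible allocation $(x,y)$, a price $p$ bounded by $L$, and weights $\lambda\in\Delta$ with the following properties, where $z:=\kappa(x)$ and $d_i:=I_i(p,y)-\langle p,x_i\rangle$.

(A) For a.e. $t$, $(x(t),y_1(t),\dots,y_m(t))$ solves (3.1) with data $(t,z(t),\lambda,\omega(t)+y_0(t))$, and (3.2) holds with $\pi=p(t)$.

(B) Conditions (ii) and (iii) of Definition 2.2 hold.

(C) The vector $\lambda$ maximizes $\lambda'\cdot d$ over $\lambda'\in\Delta$.

Moreover, (iii) holds with Fréchet normals.

*Step 2: consequences of (A)–(C) for a viable distribution.* Inequality (3.2) gives $p(t)\gg0$ a.e., and feasibility gives $\sum_id_i=0$. If $\lambda_i=0$, then (3.2) yields $x_i=0$, so $d_i=I_i(p,y)>0$ by viability. If $\lambda_i>0$, then $d_i=\max_kd_k$ by (C). A single vanishing weight would thus make every $d_i$ positive, which is impossible. Hence all the weights are positive, all the $d_i$ are equal, and $d=0$.

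Let $x_i'\in P_i(x)$, and take $s$ from (2.3). Substituting $a'=x_i(t)+s(x_i'(t)-x_i(t))$ in (3.2) and integrating, we get $s\langle p,x_i'-x_i\rangle>0$. This verifies Definition 2.2(i).

If assertion (i) of the theorem failed, the surplus could be given to one consumer. That would raise the objective of (3.1) on a set of positive measure, contrary to (A).

For (ii), suppose that $(x',y')$ is an improvement in the sense of Definition 2.1. The strong form of (H3) and the norm continuity of $U_i(\cdot,z)$ give $U_i(x_i',z)\ge U_i(x_i,z)$ for all $i$, with strict inequality for some $i$. Since all the weights are positive,
$$\sum_i\lambda_iU_i(x_i',z)>\sum_i\lambda_iU_i(x_i,z).$$
But $y_0'=y_0$, so $x'(t)$ is attainable in the problem solved in (A) for a.e. $t$. This is a contradiction. □

The price in Theorem 4.1 is also a Fréchet normal to $S_j$ at $y_j$ in the Asplund space $L^2$, for $j=1,\dots,m$. To see this, let $y_j+h_k\in S_j$ with $\|h_k\|_2\to0$. The functions $(p\cdot h_k)^+/|h_k|$, set to zero where $h_k=0$, are bounded by $L$ and tend to zero in measure. The Cauchy–Schwarz inequality then gives $\langle p,h_k\rangle\le o(\|h_k\|_2)$.

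Thus the condition on firms in Theorem 4.1 of Malcolm and Mordukhovich (2001) holds here with $\varepsilon=0$, at the equilibrium plans themselves. The distinction between cones matters in this setting, since the limiting cone of a pointwise defined set in $L^2$ is dense in Clarke's cone (Mehlitz and Wachsmuth, 2018).

For expected utilities, exact Fréchet prices exist at every optimum of a regular economy.

**COROLLARY 4.2.** *Assume (H1)–(H3) with $S_0=\{0\}$, with $Z$ a single point, and with preferences represented by the $U_i$. Let $\omega$ be regular, and let $(x,y)$ be a feasible allocation that cannot be strictly improved for all consumers. Then there are $\lambda\in\Delta$ and $p\in E$ such that, for a.e. $t$, $p(t)\gg0$ and (3.2), (3.3) hold at $(x(t),y(t))$ with $\pi=p(t)$.*

*Proof.* Feasible allocations can be spliced along measurable sets, so their utility vectors form a convex set by Lyapunov's theorem. Separation gives $\lambda\in\Delta$ such that $(x,y)$ maximizes $\sum_i\lambda_iU_i$ over feasible allocations. Comparison with a measurable solution of (3.1) shows that $(x(t),y(t))$ solves that problem a.e. Now apply regularity and Proposition 3.1(ii). □

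To reach every admissible endowment we use Fatou's lemma in several dimensions (Artstein, 1979) in the following form. If measurable functions $f^k:T\to\mathbb R^N$ are uniformly bounded and their integrals converge, then there is a measurable $f$ such that $f(t)$ is a cluster point of $(f^k(t))$ a.e. and $\int f\,d\mu=\lim_k\int f^k\,d\mu$.

**THEOREM 4.3.** *Assume (H1)–(H3). Suppose that $S_0$ and $Z$ are finite-dimensional and that $\kappa(x)$ is the constant function with value $\int\phi(t,x(t))\,d\mu$, where $\phi$ is a bounded Carathéodory function on $T\times[0,C]^{\ell n}$. Then every viable distribution of every admissible endowment $\omega$ has a limiting equilibrium with $p(t)\gg0$ a.e. and with properties (i) and (ii) of Theorem 4.1.*

*Proof.* By Corollary 3.4, choose regular endowments $\omega^k$ converging to $\omega$ in $E$. Assign the difference $\omega^k-\omega$ to consumer 1. Step 1 of the preceding proof gives $(x^k,y^k,p^k,\lambda^k)$ satisfying (A)–(C) with Fréchet normals. Passing to a subsequence, assume that $\lambda^k\to\lambda$, that $\kappa(x^k)\to\zeta\in Z$, and that $y_0^k\to y_0\in S_0$ in the norm of $E$.

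Let $g_1,\dots,g_\nu$ span a subspace of $E$ containing $S_0$. Let $f^k(t)$ be the vector that lists
$$x^k(t),\quad (y_j^k(t))_{j\ge1},\quad p^k(t),\quad \phi(t,x^k(t)),\quad (p^k(t)\cdot g_l(t))_{l\le\nu},$$
and the integrands of the unspent incomes $d_1^k,\dots,d_n^k$. These functions are uniformly bounded, and we may assume that their integrals converge.

Take $f$ from Fatou's lemma, and denote its first three blocks by $x$, $(y_j)_{j\ge1}$, and $p$. By continuity, the remaining blocks are the same expressions formed from $(x,y,p)$ and the given distribution of $\omega$. The equality of integrals therefore gives
$$\kappa(x)=\zeta,\qquad \langle p^k,g_l\rangle\to\langle p,g_l\rangle,\qquad d_i^k\to I_i(p,y)-\langle p,x_i\rangle .$$
The second relation shows that $y_0$ maximizes $\langle p,\cdot\rangle$ on $S_0$, and the third gives (C).

For a.e. $t$, pass to the limit along a subsequence on which $f^k(t)\to f(t)$. Proposition 3.1(i) and the continuity of the $v_i$ give feasibility and (A). The definition of the limiting cone gives $p(t)\in N(y_j(t);Y_j(t))$. So (A)–(C) hold, and Step 2 of the preceding proof, which did not use regularity, completes the argument. □

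In particular, with the utilities of Proposition 2.4(iii) and $S_0=\{0\}$, every viable distribution of an admissible endowment has a Pareto optimal limiting equilibrium.

We close with three examples. In all of them $\ell=2$, $m=1$, $S_0=\{0\}$, and $\Omega(t)=(1/2,2)^2$, and superscripts $1,2$ denote coordinates. The first two use the technology
$$Y:=\{b\mid 2b^1+b^2\le0\}\cup\{b\mid b^1+2b^2\le0\}. \tag{4.1}$$
Its nonzero limiting normals are the positive multiples of $(2,1)$ along the ray $\mathbb R_+(-1,2)$ and those of $(1,2)$ along the ray $\mathbb R_+(2,-1)$. Also $\hat N(0;Y)=\{0\}$. Marginal pricing yields zero profit, and (H1) and (H2) hold.

In these two examples consumers have expected utilities and positive equilibrium incomes. The Lagrange multiplier rule for their concave budget problems shows that, after rescaling the price, any equilibrium satisfies (3.2) a.e. for some positive weights $\lambda\in\Delta$.

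**EXAMPLE 4.4** (the perturbation in Theorem 4.1 is needed). Take the technology (4.1), the endowment $\omega\equiv(1,1)$, and one consumer with
$$v(a):=\min\{a^1,a^2\}-\tfrac12\big(e^{-a^1}+e^{-a^2}\big).$$
At a Fréchet equilibrium, (3.2) gives $p(t)\gg0$, so $y_1(t)$ is a nonzero point of one of the two rays. On the ray through $(-1,2)$ we have $x^1(t)<x^2(t)$. Then (3.2) gives $p^1(t)\ge1$ and $p^2(t)<1/2$, so $p(t)$ is not a multiple of $(2,1)$. The other ray is symmetric. Hence no Fréchet equilibrium exists at $\omega$, although Theorem 4.3 provides a limiting one.

Since $Y$ is a cone whose convex hull is $\mathbb R^2$, profit on $S_1$ is unbounded at every nonzero price. So the equilibria that our theorems provide for this technology are not Walrasian.

**EXAMPLE 4.5** (atomlessness is needed). Suppose now that $\mu$ has an atom $A$. Take the technology (4.1) and two consumers, consumer $i$ owning all of good $i$. Put
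$$\bar v_1(a):=-3e^{-10a^1}-e^{-30a^2},\qquad \bar v_2(a):=\bar v_1(a^2,a^1).$$
Let $v_i(t,\cdot)$ equal $\bar v_i$ on $A$ and $\eta\bar v_i$ elsewhere. We claim that, for small $\eta>0$, no endowment in some norm neighborhood of the constant $(1,1)$ has a limiting equilibrium. These endowments are admissible and their distributions are viable.

Otherwise there are equilibria along a sequence with $\eta\to0$ and $\omega\to(1,1)$. Estimate (3.4) shows that their prices are bounded on $A$ and are $O(\eta)$ outside $A$. Measurable functions are a.e. constant on $A$. Passing to a limit there, we obtain $b\in Y$, a vector $\pi\gg0$ in $N(b;Y)$, and bundles with $a_1+a_2=(1,1)+b$, where $a_i$ is the demand for $\bar v_i$ at price $\pi$ and income $\pi^i$.

By symmetry and scaling, assume that $\pi=(2,1)$. Then $b^1\le0$. With $h:=(\ln2)/30<1/36$, the first-order conditions give
$$a_1^1=\tfrac37(2-h),\qquad a_2^1=\tfrac15(1-3h).$$
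Thus $b^1=(2-36h)/35>0$, a contradiction. Both existence theorems therefore fail on every probability space with an atom.

**EXAMPLE 4.6** (optimality in Theorem 4.3 needs the restriction on $\kappa$). Let $T=[0,1]$, $Y_1(t)=\{(0,0),(1,0),(0,1)\}$, and $\omega\equiv(1,1)$. Put $g(a):=a^1+a^2-e^{-a^1}-e^{-a^2}$, and let the only consumer have the utility
$$u(x):=\int_0^1g(x(t))\,dt-\eta\int_0^1\Big(\int_0^t\big(x^1(\tau)-x^2(\tau)\big)\,d\tau\Big)^2dt .$$
For small $\eta>0$, linearizing the concave second term gives (H3) in the strong form, with $v(a,\zeta)=g(a)+\zeta(a^1-a^2)$ and $Z=[-1/2,1/2]$. Rapid alternation between the two nonzero plans approaches the supremum $g(2,1)$ of $u$ over feasible allocations. Attaining it would require both $|x^1-x^2|=1$ and $x^1=x^2$ a.e. So this endowment has no Pareto optimum at all. By Theorem 4.1, an arbitrarily small random perturbation of it almost surely has a Pareto optimal Fréchet equilibrium.

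Theorems 4.1 and 4.3 do not contain the infinite-dimensional existence results cited in Section 1, which allow nonconvexities that couple different states. They apply to production sets that those results exclude, and they give sharper prices together with efficiency. The pooling of profits in (2.1) was used to make incomes continuous although the plans of individual firms need not be unique. We do not know whether Theorem 4.1 remains true when a consumer holds different shares of different nonconvex firms.
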